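# Minimal heating energy for a road de-icing device: well-posedness without regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal control problem introduced by Bernardin, Lemoine and Münch for a two dimensional road heated by a coolant. The state solves an advection-diffusion equation with a Stefan-Boltzmann boundary condition and must stay above a threshold on the road surface. Well-posedness was known for a regularized cost, provided that the weather never cools a surface which is at the threshold temperature.

We remove this condition. For bounded measurable coefficients and bounded nonnegative weather data, the regularized problem is well posed whenever the surface is initially strictly above the threshold. If moreover the velocity of the coolant is continuous and positive, the unregularized energy attains its infimum at a nonnegative measure. If in addition radiation is present, and either the velocity is constant or the two upper layers have $C^1$ coefficients, then the optimal heating power is unique, and so is the optimal control until the heating stops. Finally, for a generic continuous positive velocity, no optimal control is an integrable function, unless an explicit recirculation feedback already meets the constraint.

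**Keywords:** Optimal control, Stefan-Boltzmann condition, State constraint, Measure-valued control, Minimal energy, De-icing

# 1 Introduction

## 1.1 Context

A road can be kept free of ice by letting a warm fluid flow through a porous layer below its surface. To size such a device, one needs the least energy which keeps the surface above a given temperature during a given winter. Bernardin and Münch [2] studied this question in one space dimension. Bernardin, Lemoine and Münch [1] then treated a two dimensional model in which the control is the inlet temperature of the fluid.

Their main result [1, Theorem 4] gives a unique optimal control under a restriction on the weather, after an $H^1$ term has been added to the energy. Here we treat the same model without this restriction, both with and without the added term.

## 1.2 The 2D model

Let $\Omega=(0,L)\times(0,h_e)$ and $0<e_1<e_1+e_2<h_e$. The surface, the inlet and the outlet are the closed segments
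$$\Sigma_b=[0,L]\times\{0\},\qquad \Sigma_c=\{0\}\times[e_1,e_1+e_2],\qquad \Sigma_d=\{L\}\times[e_1,e_1+e_2].$$
With $\chi=1_{(e_1,e_1+e_2)}(y)$, the temperature $\theta=\theta_q$ solves
$$\begin{cases}
c\,\partial_t\theta-\operatorname{div}(k\nabla\theta)+v(t)\chi\,\partial_x\theta=0, & \Omega\times(0,T),\\
\theta=q(t), & \Sigma_c\times(0,T),\\
k\nabla\theta\cdot\nu=f_1(t)-f_2(t)\theta-\sigma\varepsilon(t)\theta^4, & \Sigma_b\times(0,T),\\
k\nabla\theta\cdot\nu=0, & (\partial\Omega\setminus(\Sigma_b\cup\Sigma_c))\times(0,T),\\
\theta=\theta_0, & \Omega\times\{0\}.
\end{cases}\tag{1}$$
Here $c$ is the heat capacity, $k$ the conductivity and $v$ the velocity of the coolant. The functions $f_1,f_2$ describe the weather, and $\sigma\varepsilon\theta^4$ is the radiated flux. The initial temperature equals a constant $q_0>0$ on $\Sigma_c$.

## 1.3 The optimal control problem

For a constant $C_f>0$, the heating energy is
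$$E_h(q)=C_f\int_0^Tv(t)\int_{\Sigma_d}(q(t)-\theta_q)^+\,dy\,dt .$$
Given a threshold $\underline\theta\ge0$, we set
$$H^1_+=\{q\in H^1(0,T):\ q\ge0,\ q(0)=q_0\},\qquad \mathcal C=\{q\in H^1_+:\ \theta_q\ge\underline\theta\ \text{ on }\Sigma_b\times(0,T)\}.$$
For $\alpha\ge0$, the problem is
$$\inf_{q\in\mathcal C}J_\alpha(q),\qquad J_\alpha(q)=\frac12E_h(q)^2+\frac\alpha2\|q'\|_{L^2(0,T)}^2.\tag{2}$$

Theorem 4 of [1] assumes, among other things, that $\alpha>0$, that $\partial_yk\in L^2(\Omega)$, and that
$$f_1(t)\ge f_2(t)\underline\theta+\sigma\varepsilon(t)\underline\theta^4\quad\text{for all }t.\tag{3}$$
The first condition excludes the minimization of the energy itself, and the second excludes layers with different constant conductivities. Under the third, a road initially above the threshold needs no heating (see Remark 1). It is noted in [1, Remark 1] that the analysis there does not show that a hot enough coolant produces an arbitrarily high temperature.

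In Section 2, we solve (1) for bounded measurable $c$ and $k$ when $q$ is a nonnegative measure (see Theorem 2). We also prove the property left open in [1, Remark 1] (see Theorem 3).

Section 3 deals with (2), without assuming (3). Let
$$m_0=\min_{\Sigma_b}\theta_0 .$$
For $\alpha>0$, the problem is well posed if $\underline\theta<m_0$, and no control is admissible if $\underline\theta>m_0$ (see Theorem 4). Our main result, Theorem 5, concerns $\alpha=0$. If $\underline\theta<m_0$ and $v$ is continuous and positive, the infimum of $E_h$ over $\mathcal C$ is attained by a measure. Suppose also that $\sigma\varepsilon>0$, and that either $v$ is constant or $c,k$ are $C^1$ in each of the two upper layers. Then all optimal controls have the same heating power and coincide until the heating stops. Exactly one of them is never colder than the coldest point of the outlet. In this setting, the heating powers of the regularized and penalized problems converge to the optimal one (see Theorem 6). Section 4 shows that measures cannot be avoided in Theorem 5 (see Theorem 8 and Remark 3).

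Boundary control with nonlinear flux laws goes back at least to Sachs [3] and Schmidt [4]. The concavity of $q\mapsto\theta_q$, which makes (2) convex, is due to [1, Lemma 3]; our uniqueness proof rests on a strict version of it. Nonnegative measures appear as Dirichlet controls of the heat equation in the minimal time problems of Lohéac, Trélat and Zuazua [5] and of Pighin and Zuazua [6]. They also appear in tracking problems whose cost contains the total variation of the control [7, 8]. In (2) with $\alpha=0$, the cost contains neither a norm of the control nor a tracking term. Our extension of $E_h$ to measures follows the classical construction of Goffman and Serrin [9]. To handle discontinuous coefficients, we rely on the elliptic estimate of Gröger [10] and on the positivity theorem of Arendt, ter Elst and Glück [11].

# 2 Analysis of the boundary value problem (1)

Throughout the paper we assume
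$$\begin{cases}
c,k\in L^\infty(\Omega),\quad c\ge c_0>0,\quad k\ge k_0>0,\quad \sigma\ge0,\\
v,\varepsilon,f_1,f_2\in L^\infty(0,T)\ \text{ are nonnegative},\\
\theta_0\in C(\overline\Omega),\quad\theta_0\ge0,\quad\theta_0=q_0\text{ on }\Sigma_c .
\end{cases}\tag{H}$$
In this section, all constants depend on $v$ only through an upper bound for $\|v\|_\infty$. We write
$$\Omega'=\overline\Omega\setminus\Sigma_c,\qquad\Gamma=\Sigma_b\cup\Sigma_d\subset\Omega',\qquad\Gamma_t=\Gamma\times[0,t].$$

We use the following case of Gröger's theorem [10]. Let $\Sigma$ be a finite union of nondegenerate closed segments of $\partial\Omega$, and let $W^{1,p}_\Sigma$ be the closure in $W^{1,p}(\Omega)$ of the smooth functions vanishing near $\Sigma$. Then there is $p>2$ such that
$$-\operatorname{div}(k\nabla\,\cdot)+1:\ W^{1,p}_\Sigma\to(W^{1,p'}_\Sigma)'\quad\text{is an isomorphism.}\tag{4}$$
The initial temperature of [1, Lemma 1] is a nonnegative $H^1$ solution of a mixed problem with locally constant Dirichlet data, and its boundary flux on $\Sigma_b$ lies in every $L^p$, $p<\infty$. By (4) it is continuous. Thus (H) contains the setting of [1].

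## 2.1 Intermediate linear problems

Let $H=L^2(\Omega)$ with the scalar product $(u,\phi)=\int_\Omega cu\phi$. We define
$$V=\{u\in H^1(\Omega):u=0\text{ on }\Sigma_c\},\qquad V_\infty=\{u\in V:u=0\text{ on }\Sigma_b\},$$
$$a(u,\phi)=\int_\Omega k\nabla u\cdot\nabla\phi,\qquad Bu=c^{-1}\chi\,\partial_xu,\qquad \mathcal L(u,\phi)=\langle\partial_tu,\phi\rangle+a(u,\phi)+v(t)(Bu,\phi),$$
where the duality bracket extends the scalar product of $H$. For $u\in H^1(\Omega)$ and $\phi\in V$, integration by parts in $x$ gives
$$(Bu,\phi)=-\int_\Omega\chi u\,\partial_x\phi+\int_{\Sigma_d}u\phi,\qquad (B\phi,\phi)=\frac12\int_{\Sigma_d}\phi^2\ge0.\tag{5}$$

**Lemma 1.** *Let $V_*\in\{V,V_\infty\}$ and $0\le\beta\in L^\infty(\Sigma_b\times(s,t))$. Let $u\in L^2(s,t;H^1(\Omega))\cap C([s,t];H)$ satisfy $u(s)\le0$, $u^+\in L^2(s,t;V_*)$ and $\partial_tu\in L^2(s',t;V_*')$ for all $s'>s$. If*
$$\mathcal L(u,\phi)+\int_{\Sigma_b}\beta u\phi\le0$$
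*for all nonnegative $\phi\in V_*$ and almost all times, then $u\le0$.*

*Proof.* Take $\phi=u^+$. The usual chain rule, obtained by mollification in time, and (5) give $\frac{d}{dt}(u^+,u^+)\le0$. $\square$

For a constant $\beta\ge0$, let $A_\beta$ be the self-adjoint operator in $H$ given by the form $a(u,\phi)+\beta\int_{\Sigma_b}u\phi$ on $V$. Let $A_\infty$ be given by $a$ on $V_\infty$. The semigroups $e^{-tA_\beta}$, $0\le\beta\le\infty$, are holomorphic, positive and contractive in $L^\infty$. Since $\Omega$ is connected, they are irreducible; the criterion [12, Corollary 2.11] involves only the form domain. Hence they map nonnegative nonzero functions to almost everywhere positive functions [11, Theorem 2.3].

We put $A=A_0$ and denote by $H_r$, $r\in\mathbb R$, the Hilbert scale with norms $|u|_r=\|A^ru\|_H$. Thus $H_{1/2}=V$, and $|e^{-tA}u|_\rho\le Ct^{r-\rho}|u|_r$ for $\rho\ge r$. By interpolation, $H_{1/3}\subset H^{2/3}(\Omega)$. The formula $\langle Ng,\phi\rangle=\int_{\Sigma_b}g\phi$ therefore defines a bounded map $N:L^2(\Sigma_b)\to H_{-1/3}$.

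By (5) and Lions' theorem, the equation $u'+Au+vBu=f$ is well posed in $L^2(V)\cap H^1(V')$ for $f\in L^2(V')$ and initial data in $H$. Let $U(t,s)$ be its evolution operator. For $g\in L^\infty(\Sigma_b\times(0,T))$, the solution with source $Ng$ and zero initial value is
$$\mathcal Gg(t)=\int_0^tU(t,s)Ng(s)\,ds .$$
By Lemma 1, $U(t,s)$ and $\mathcal G$ preserve positivity, and $U(t,s)$ is a contraction in $L^\infty(\Omega)$.

**Lemma 2.** *Let $C_D=\{u\in C(\overline\Omega):u=0\text{ on }\Sigma_c\}$.*

1. *For $0\le\beta<\infty$, the domain of $A_\beta$ embeds continuously and densely in $C_D$. Moreover $H_{3/5}\hookrightarrow C^{0,\kappa}(\overline\Omega)$ for some $\kappa>0$.*
2. *For $-\frac13\le r\le\frac12$ and $\max(r,0)\le\rho<1$,*
$$|U(t,s)u|_\rho\le C(t-s)^{r-\rho}|u|_r .\tag{6}$$
3. *For $u\in H$, the function $U(\cdot,s)u$ is continuous on $\overline\Omega\times(s,T]$. For $u\in C_D$, we have $\|U(t,0)u-u\|_\infty\to0$ as $t\to0$, uniformly for $v$ in bounded sets.*
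4. *For bounded $g$, the function $\mathcal Gg$ is continuous on $\overline\Omega\times[0,T]$, and*
$$\|\mathcal Gg(t)\|_\infty\le C\int_0^t(t-s)^{-14/15}\|g(s)\|_{L^\infty(\Sigma_b)}\,ds.\tag{7}$$

*Proof.* 1. Take $p$ as in (4) for $\Sigma=\Sigma_c$. In dimension two, functions of $L^2(\Omega)$ and boundary traces of functions of $H^1(\Omega)$ define elements of $(W^{1,p'}_{\Sigma_c})'$. The Lax-Milgram theorem and (4) then show that the form of $A_\beta$ defines an isomorphism from $W^{1,p}_{\Sigma_c}$ onto this dual space. Since $L^2(\Omega)$ is dense in the dual space, the domain of $A_\beta$ is dense in $W^{1,p}_{\Sigma_c}$, and hence in $C_D$.

The gradient maps $H_{1/2}$ into $L^2$ and $H_1$ into $L^p$. By interpolation it maps $H_{3/5}$ into some $L^{p_1}$ with $p_1>2$, and Morrey's embedding applies.

2. For $u\in H\cap H_r$ we have
$$U(t,s)u=e^{-(t-s)A}u-\int_s^te^{-(t-t')A}v(t')BU(t',s)u\,dt'.\tag{8}$$
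Since $B:H_{1/2}\to H$ is bounded,
$$|U(t,s)u|_\rho\le C(t-s)^{r-\rho}|u|_r+C\int_s^t(t-t')^{-\rho}|U(t',s)u|_{1/2}\,dt'.$$
For $\rho=\frac12$, the singular Gronwall lemma [13, Lemma 7.1.1] gives (6). Inserting this case in the integral gives the other cases. We extend $U(t,s)$ to $H_r$ by density.

3. On $(s,T]$, the map $U(\cdot,s)u$ is continuous in $H$ and locally bounded in $H_{5/8}$. It is therefore continuous in $H_{3/5}$. For $u\in H_1$, (6) and (8) give $|U(t,0)u-u|_{3/5}\le Ct^{2/5}|u|_1$. The second claim follows by density and contractivity in $L^\infty$.

4. Estimate (7) is (6) with $r=-\frac13$ and $\rho=\frac35$. Since $\frac13+\frac58<1$, the function $\mathcal Gg\in C([0,T];H)$ is also bounded in $H_{5/8}$, so it is continuous in $H_{3/5}$. $\square$

The next lemma transfers positivity from the equation without drift to the full equation. Squaring a solution plays the part of the Cauchy-Schwarz inequality in Girsanov's formula. We fix $\omega\ge\|v\|_\infty^2/(2c_0k_0)$.

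**Lemma 3.**

1. *Let $V_*\in\{V,V_\infty\}$ and let $\beta\ge0$ be constant. Let $\psi\in C^1((0,T];H^1(\Omega))$ satisfy $0\le\psi\le1$ and $(\psi',\phi)+a(\psi,\phi)+\beta\int_{\Sigma_b}\psi\phi=0$ for $\phi\in V_*$. Then $z(t)=e^{-\omega(t-s)}\psi(t-s)^2$ satisfies $\mathcal L(z,\phi)+\beta\int_{\Sigma_b}z\phi\le0$ for $t>s$ and nonnegative $\phi\in V_*$.*
2. *Let $0\le u\in L^2(s,T;H^1(\Omega))\cap C([s,T];H)$, with $\partial_tu\in L^2(s,T;V')$ and $u(s)\ne0$. Suppose that $\mathcal L(u,\phi)+\int_{\Sigma_b}\beta u\phi\ge0$ for some bounded $\beta\ge0$ and all nonnegative $\phi\in V$. Then, for each $t>s$, $u(t)$ is bounded below by a continuous function which is positive on $\Gamma$.*

*Proof.* 1. By truncation we may assume that $\phi$ is bounded. Testing the equation of $\psi$ with $2\psi\phi$ gives
$$((\psi^2)',\phi)+a(\psi^2,\phi)+2\beta\int_{\Sigma_b}\psi^2\phi=-2\int_\Omega k|\nabla\psi|^2\phi .$$
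We conclude with the inequality $2v\chi\psi\,\partial_x\psi\le2k|\nabla\psi|^2+\omega c\psi^2$.

2. Since $u\ge0$, we may replace $\beta$ by its supremum. Let $\psi(t)=e^{-tA_\beta}\min(u(s),1)$. Item 1 and Lemma 1 give $u(t)\ge e^{-\omega(t-s)}\psi(t-s)^2$.

We now use [11, Theorem 3.1]. It concerns a positive irreducible holomorphic semigroup $S_t$ on $L^2(\Omega)$ with range in $C(\overline\Omega)$, and a point $X\in\overline\Omega$ at which some function $S_tw$ does not vanish. It states that $(S_tf)(X)>0$ for all $t>0$ and all nonnegative $f\ne0$. By item 1 of Lemma 2, it applies to $e^{-tA_\beta}$ at every $X\in\Gamma$: take $w$ in the domain of $A_\beta$ with $w(X)\ne0$, and $t$ small. Thus $\psi(t-s)>0$ on $\Gamma$. $\square$

We now study the response to a unit step of the inlet temperature at time $s$:
$$W(t,s)=1-U(t,s)1\quad(t\ge s),\qquad W(t,s)=0\quad(t<s).$$
We have $0\le W\le1$. Moreover $W$ is nonincreasing in $s$, because $U(t,s)1=U(t,s')U(s',s)1\le U(t,s')1$ for $s\le s'\le t$.

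**Proposition 1.** *There is a continuous function $K\ge0$ on $\Omega'\times[0,T]^2$, with $K(X,t,s)=0$ for $s\ge t$, such that for $s<t$*
$$W(t,s)=\int_s^tK(\cdot,t,s')\,ds',\qquad |K(\cdot,t,s)|_0\le C(t-s)^{-3/4}.\tag{9}$$
*With $\gamma=1/32$, for every compact set $F\subset\Omega'$,*
$$|K(X,t,s)-K(X,t,s')|\le C_F|s-s'|^\gamma,\qquad X\in F,\quad t,s,s'\in[0,T].\tag{10}$$

*Proof.* We write $\tau=t-s$, and we call a quantity *flat* if it is $O(\tau^n)$ for every $n$. The letters $F,F'$ denote compact subsets of $\Omega'$, with $F'$ a relative neighbourhood of $F$.

**The norm $\|W(t,s)\|_{L^2(F)}$ is flat.** Let $\zeta$ be a Lipschitz cut-off function, equal to $1$ on $F$ and supported in $F'$. Testing $\mathcal L(W,\phi)=0$ with $\phi=\zeta^2W$ gives
$$\|W(t,s)\|_{L^2(F)}^2+\int_s^t\|\nabla W(r,s)\|_{L^2(F)}^2\,dr\le C\int_s^t\|W(r,s)\|^2_{L^2(F')}\,dr.\tag{11}$$
We iterate this inequality on $n$ nested sets and use $0\le W\le1$.

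**A criterion for flatness of the derivative.** Suppose that the identity in (9) holds with a function $K(t,s)$ such that, for $0<h\le\tau/2$,
$$|K(t,s)|_{3/5}\le C\tau^{-3},\qquad |K(t,s+h)-K(t,s)|_{3/5}\le C\tau^{-3}h^{1/16}.\tag{12}$$
Then
$$\|K(t,s)\|_{L^2(F')}\le h^{-1}\|W(t,s)-W(t,s+h)\|_{L^2(F')}+C\tau^{-3}h^{1/16}.$$
Choosing $h=\frac\tau2(\tau/T)^j$ with $j$ large shows that the left side is flat. Averaging over balls of small radius $\delta$ and using Lemma 2, we also have
$$\|K(t,s)\|_{C(F)}\le C\delta^{-1}\|K(t,s)\|_{L^2(F')}+C\delta^\kappa\tau^{-3}.$$
Taking for $\delta$ a small multiple of a high power of $\tau$, we find that $\|K(t,s)\|_{C(F)}$ is flat.

**The equation without drift.** For $v=0$, the step response is $W_0(\tau)=1-e^{-\tau A}1$, and its derivative is $K_0(\tau)=Ae^{-\tau A}1$. The function $\zeta_\tau=\min(x/\sqrt\tau,1)\in V$ satisfies $|\zeta_\tau|_{1/2}\le C\tau^{-1/4}$ and $|1-\zeta_\tau|_0\le C\tau^{1/4}$. Writing $1=\zeta_\tau+(1-\zeta_\tau)$, we get
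$$|K_0(\tau)|_\rho+\tau|K_0'(\tau)|_\rho\le C\tau^{-3/4-\rho},\qquad0\le\rho\le1.\tag{13}$$
Hence (12) holds for $v=0$. By the criterion, $K_0$ is bounded on $F\times(0,T]$. In particular $W_0(\tau)\to0$ uniformly on $\Sigma_d$ as $\tau\to0$.

Put $\Phi(\tau)=BK_0(\tau)$ for $\tau>0$, and $\Phi(\tau)=0$ for $\tau\le0$. By (5) and (13),
$$|\Phi(\tau)|_{-1/2}\le C\big(|K_0(\tau)|_0+\|K_0(\tau)\|_{L^2(\Sigma_d)}\big)\le C\tau^{-3/4},\qquad|\Phi(\tau)|_0\le C\tau^{-5/4}.$$
Interpolation and (13) give
$$|\Phi(\tau)|_{-1/3}\le C\tau^{-11/12},\qquad|\Phi'(\tau)|_0\le C\tau^{-9/4}.\tag{14}$$
By (5) again, $BW_0(\tau)\to0$ in $H_{-1/2}$ as $\tau\to0$. Therefore $Be^{-\tau A}1=-BW_0(\tau)=-\int_0^\tau\Phi$.

**Construction of $K$.** Variation of constants gives
$$U(t,s)1=e^{-\tau A}1-\int_s^tv(r)U(t,r)Be^{-(r-s)A}1\,dr .$$
By Fubini's theorem, the identity in (9) holds with
$$K(t,s)=K_0(\tau)-R(t,s),\qquad R(t,s)=\int_0^\tau v(s+r)U(t,s+r)\Phi(r)\,dr .$$
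From (6) and (14), $|R(t,s)|_\rho\le C\tau^{-1/4-\rho}$ for $0\le\rho\le\frac35$. This proves (9) and the first bound in (12).

Let $0<h\le\tau/2$ and $\delta=2T^{1/4}h^{3/4}\ge2h$. Using the first bound in (14) for $r<\delta$ and the second for $r\geq\delta$, we obtain
$$\int_0^T|\Phi(r-h)-\Phi(r)|_{-1/3}\,dr\le C(\delta^{1/12}+h\delta^{-5/4})\le Ch^{1/16}.$$
On the other hand,
$$|R(t,s+h)-R(t,s)|_{3/5}\le C\int_0^\tau(\tau-r)^{-14/15}|\Phi(r-h)-\Phi(r)|_{-1/3}\,dr .$$
The part $r\le3\tau/4$ of this integral is at most $C\tau^{-14/15}h^{1/16}$. In the remaining part $r-h\ge\tau/4$, so that part is at most $Ch\tau^{-9/4}$. Together with (13), this proves (12). Hence $\|K(t,s)\|_{C(F)}$ is flat.

**Continuity of $K$.** Extend $K$ by zero for $s\ge t$. Let $s<t$ and $s'=s+h>s$. If $h\ge\tau/2$, flatness bounds the left side of (10) by $C\tau\le2Ch$. If $h<\tau/2$, flatness and (12) bound it by
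$$C\min(\tau^3,\tau^{-3}h^{1/16})\le Ch^{1/32}.$$
This proves (10).

For fixed $s$, the function $W(\cdot,s)$ is continuous on $F\times[0,T]$, by Lemma 2 and because $K$ is bounded on $F\times[0,T]^2$. By (10), $K(\cdot,\cdot,s)$ is the uniform limit on $F\times[0,T]$ of the continuous nonnegative functions $h^{-1}(W(\cdot,s)-W(\cdot,s+h))$. Using (10) once more, $K$ is jointly continuous and nonnegative. $\square$

## 2.2 Measures as inlet temperatures

We set $b(t,r)=\sigma\varepsilon(t)(r^+)^4+f_2(t)r^+$ and usually omit the variable $t$. This function is nonnegative, nondecreasing and convex in $r$. Since the solutions will be nonnegative, the positive parts do not change problem (1).

For $q\in H^1(0,T)$, a *weak solution* of (1) is a function $\theta$ such that $\theta-q\in L^2(0,T;V)\cap H^1(0,T;V')$, $b(\theta)\in L^2(\Sigma_b\times(0,T))$, $\theta(0)=\theta_0$, and
$$\mathcal L(\theta,\phi)=\int_{\Sigma_b}(f_1-b(\theta))\phi\qquad\text{for all }\phi\in V.$$
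There is at most one, by (5) and the monotonicity of $b$.

Let $\mathcal M_+$ be the cone of finite nonnegative measures on $[0,T]$. A function $q$ is identified with the measure $q\,dt$. For a finite signed measure $q$, we put
$$\mathcal Kq(X,t)=\int_{[0,T]}K(X,t,s)\,dq(s).$$
If $q\in H^1(0,T)$, then (9) and Fubini's theorem give
$$\mathcal Kq(t)=q(t)-q(0)U(t,0)1-\int_0^tq'(s)U(t,s)1\,ds .$$
Duhamel's formula for $\theta-q$ therefore reads
$$\theta=U(\cdot,0)\theta_0+\mathcal Kq+\mathcal G(f_1-b(\theta)).\tag{15}$$
This equation makes sense for measures.

**Theorem 2.** *For every $q\in\mathcal M_+$, equation (15) has a unique solution $\theta_q\in C(\Omega'\times[0,T])$. If $q\in H^1(0,T)$, it is the weak solution of (1). Moreover, for $q,\tilde q\in\mathcal M_+$:*

1. *$0\le\theta_q\le C(1+q([0,t]))$ on $\Gamma_t$, and $q\le\tilde q$ implies $\theta_q\le\theta_{\tilde q}$.*
2. *If $q$ and $\tilde q$ have mass at most $R$, then*
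$$\|\theta_q-\theta_{\tilde q}\|_{C(\Gamma_t)}\le C_R\|\mathcal K(q-\tilde q)\|_{C(\Gamma_t)}.\tag{16}$$
*In particular, $\theta_q|_{\Gamma_t}$ depends only on $q|_{[0,t)}$, and $q_n\overset{*}{\rightharpoonup}q$ implies $\theta_{q_n}\to\theta_q$ uniformly on $\Gamma_T$.*
3. *For $0<\lambda<1$,*
$$\theta_{\lambda q+(1-\lambda)\tilde q}\ge\lambda\theta_q+(1-\lambda)\theta_{\tilde q}.$$
*If $\sigma\varepsilon>0$ a.e. and $\theta_q\not\equiv\theta_{\tilde q}$ on $\Sigma_b\times[0,t]$, this inequality is strict at every point of $\Gamma\times\{t\}$.*

*Proof.* **Existence and uniqueness.** The function
$$U(\cdot,0)\theta_0=U(\cdot,0)(\theta_0-q_0)+q_0(1-W(\cdot,0))$$
is continuous on $\Omega'\times[0,T]$. Hence so is $w=U(\cdot,0)\theta_0+\mathcal Kq+\mathcal Gf_1$.

Let $M=\max_{\Gamma_T}w$, and replace $b(r)$ by the globally Lipschitz function $b(\min(r,M))$. By (7), a power of the map defined by the right side of (15) is then a contraction of $C(\Gamma_T)$. Since $b\ge0$, every solution of the truncated or of the original equation satisfies $\theta\le w\le M$ on $\Gamma_T$. The two equations thus have the same unique solution, and (15) extends it to $\Omega'\times[0,T]$. For $q\in H^1(0,T)$, it is the weak solution by Duhamel's formula.

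**Items 1 and 2.** The inequality $\theta_q\le w$ gives the upper bound. Estimate (16) follows from this bound, (7) and the singular Gronwall lemma.

If $q_n\overset{*}{\rightharpoonup}q$, the continuity of $K$ gives $\mathcal Kq_n\to\mathcal Kq$ locally uniformly on $\Omega'\times[0,T]$. By (16) and (15), the same holds for $\theta_{q_n}$. For controls in $H^1(0,T)$, nonnegativity and monotonicity follow from Lemma 1, with $\beta$ a difference quotient of $b$. They extend to measures by approximating $q$ and $\tilde q-q$ with smooth nonnegative functions.

**Item 3.** Let $z$ be the left side minus the right side. By (15), $z=\mathcal G(g-\beta z)$, where $\beta\ge0$ is a bounded difference quotient of $b$ and
$$g=\lambda b(\theta_q)+(1-\lambda)b(\theta_{\tilde q})-b(\lambda\theta_q+(1-\lambda)\theta_{\tilde q})\ge0.$$
Thus $\mathcal L(z,\phi)+\int_{\Sigma_b}\beta z\phi=\int_{\Sigma_b}g\phi$, and $z\ge0$ by Lemma 1.

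Under the additional assumptions, $b$ is strictly convex on $[0,\infty)$ for almost every time. Hence $g>0$ on a subset of $\Sigma_b\times(0,t)$ of positive measure. Then $z(s)\ne0$ for some $s<t$, and Lemma 3 gives $z(t)>0$ on $\Gamma$. $\square$

To prove uniqueness of optimal controls, we need the surface temperature to determine the control. We consider the following condition.

**(S)** *Either $v$ is constant, or the restrictions of $c$ and $k$ to each of the layers $(0,L)\times(0,e_1)$ and $(0,L)\times(e_1,e_1+e_2)$ extend to $C^1$ functions on $\mathbb R^2$.*

Jumps between the layers are allowed. The road simulated in [1, Section 4] satisfies (S).

**Lemma 4.** *Assume (S). If $q,\tilde q\in\mathcal M_+$ and $\theta_q=\theta_{\tilde q}$ on $\Sigma_b\times[0,t_0]$, then $q=\tilde q$ on $[0,t_0)$.*

*Proof.* Let $\mu=q-\tilde q$ and $w=\mathcal K\mu$. By (15), $w=0$ on $\Sigma_b\times[0,t_0]$.

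**Constant velocity.** Fix $X\in\Sigma_b$. Then $K(X,t,s)=f(t-s)$ for a continuous function $f$. By Lemma 3, $\int_0^tf=W(t,0)(X)>0$ for every $t>0$. With $g(t)=\mu([0,t])$, integration in time gives $f*g=0$ on $[0,t_0]$.

Titchmarsh's theorem [14] states that if $f,g\in L^1(0,t_0)$ and $f*g=0$ a.e. on $(0,t_0)$, then for some $\tau\in[0,t_0]$ we have $f=0$ a.e. on $(0,\tau)$ and $g=0$ a.e. on $(0,t_0-\tau)$. Here $\tau$ must be $0$. Since $g$ is right continuous, $\mu=0$ on $[0,t_0)$.

**Regular layers.** Choose $\mu_n\in C_c^\infty(0,T)$, bounded in $L^1$, with $\mu_n\overset{*}{\rightharpoonup}\mu$. The functions $w_n=\mathcal K\mu_n$ satisfy $w_n(0)=0$ and $\mathcal L(w_n,\phi)=0$ for $\phi\in V$, and they converge to $w$ locally uniformly. The cut-off estimate (11) applies to $w_n$. Hence, away from $\Sigma_c$, the function $w$ is an $L^2(H^1)$ solution of the linear equation, with zero flux through $\Sigma_b$.

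We use the theorem of Saut and Scheurer [15]. For a second order parabolic equation with $C^1$ leading coefficients and bounded lower order coefficients, in a cylinder with connected base $O$, a solution in $L^2(H^2_{\rm loc})$ which vanishes on a nonempty open set $O'\times I$ vanishes on $O\times I$.

Extend $w$ by zero to a thin strip in $\{y<0\}$, and use there the $C^1$ extensions of the coefficients of the first layer. Both Cauchy data vanish on $\Sigma_b\times(0,t_0)$, so we obtain a weak solution for $0<t<t_0$. It is locally $L^2(H^2)$ by interior regularity. Therefore $w=0$ in the first layer for $t<t_0$.

Near the interface $y=e_1$, we may now replace the coefficients on the side $y<e_1$ by the extensions of those of the second layer, since $w$ vanishes on that side. The same theorem gives $w=0$ in the second layer for $t<t_0$.

It remains to recover $\mu$ as a trace. Let $\varphi\in C_c^\infty((-1,t_0))$ and
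$$z_n=\int_0^T\varphi\,(w_n-\mu_n)\,dt\in V.$$
For $\phi\in V$,
$$a(z_n,\phi)=\int_0^T\varphi'\,(w_n,\phi)\,dt-\int_0^T\varphi\, v\,(Bw_n,\phi)\,dt .$$
By (9), $w_n$ is bounded in $L^1(0,T;H)$, and it is also bounded on $\Gamma_T$. So (5) shows that $z_n$ is bounded in $V$. Its pointwise limit $\int\varphi w\,dt-\int\varphi\,d\mu$ thus belongs to $V$. In the second layer, this limit is the constant $-\int\varphi\,d\mu$. Its trace on $\Sigma_c$ is zero, so $\int\varphi\,d\mu=0$. $\square$

## 2.3 Maximum principle and high temperatures

The following result answers the question of [1, Remark 1]. Since the radiative loss grows like $\theta^4$, one cannot simply multiply a subsolution by a large constant. We first heat the interior, and then use a second barrier on a short time interval.

**Theorem 3.** *For every $m>0$ and $\tau\in(0,T]$ there is $M>0$, independent of $\theta_0$ and $f_1$, with the following property. If $0\le q\in H^1(0,T)$, $t\in[\tau,T]$ and $q\ge M$ on $[t-\tau,t]$, then $\theta_q(\cdot,t)\ge m$ on $\Omega'$, and in particular on $\Sigma_b$.*

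*Proof.* **Heating of the interior.** Let $\xi\in H^1(\Omega)$ satisfy $\xi=1$ on $\Sigma_c$, $\xi=0$ on $\Sigma_b$ and $a(\xi,\phi)=0$ for $\phi\in V_\infty$. Put $\psi(r)=\xi-e^{-rA_\infty}\xi$. Lemma 1 with $v=0$ gives $0\le\psi\le1$. For $r>0$, $\psi(r)$ has trace $1$ on $\Sigma_c$, so it is not zero. The identity
$$\psi(2r)=\psi(r)+e^{-rA_\infty}\psi(r)$$
then shows that $\psi(r)>0$ a.e. for every $r>0$. Since $\theta_q\ge0$, Lemmas 1 and 3 with $V_*=V_\infty$ give
$$\theta_q(t-\tau+r)\ge Me^{-\omega r}\psi(r)^2,\qquad0<r\le\tau.\tag{17}$$

**Heating up to the surface.** Let $m'=m+1$, $M\ge m'$ and $\bar b=\|b(\cdot,m')\|_\infty$. For $0<\delta<\tau$, put $s=t-\delta$ and
$$u(r)=m'-U(r,s)(m'-\theta_q(s))^+-\int_s^rU(r,r')N\bar b\,dr',\qquad s\le r\le t.$$
Then $u\le m'$, $u(s)\le\theta_q(s)$, and $u=m'\le q$ on $\Sigma_c$. For nonnegative $\phi\in V$,
$$\mathcal L(u,\phi)=-\int_{\Sigma_b}\bar b\,\phi\le\int_{\Sigma_b}(f_1-b(u))\phi .$$
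Lemma 1 gives $u\le\theta_q$. By Lemma 2 and (17),
$$\theta_q(\cdot,t)\ge m'-C\bar b\,\delta^{1/15}-C\delta^{-3/5}\big|\big(m'-Me^{-\omega\tau}\psi(\tau-\delta)^2\big)^+\big|_0 .$$
We first choose $\delta$ so that $C\bar b\,\delta^{1/15}\le\frac12$. By dominated convergence, the last term tends to $0$ as $M\to\infty$, and we choose $M$ so that it is at most $\frac12$. $\square$

# 3 Analysis of the optimal control problem (2)

## 3.1 Well-posedness for $\alpha>0$

**Lemma 5.** *Let $\underline\theta<m_0$ and $\eta=(m_0-\underline\theta)/2$. There is $\hat q\in H^1_+$ such that $\theta_{\hat q}\ge\underline\theta+\eta$ on $\Sigma_b\times[0,T]$. The same $\hat q$ can be used for all $v$ in a bounded subset of $L^\infty(0,T)$.*

*Proof.* For the constant control $q_0$,
$$\theta_{q_0}=q_0+U(\cdot,0)(\theta_0-q_0)+\mathcal G(f_1-b(\theta_{q_0})).$$
By Lemma 2 and Theorem 2, there is $\tau\in(0,T/2]$, uniform in $v$, such that $\theta_{q_0}\ge\underline\theta+\eta$ on $\Sigma_b\times[0,2\tau]$. Let $M$ be given by Theorem 3 for this $\tau$ and $m=\underline\theta+\eta$. We take
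$$\hat q(t)=q_0+M\min(t/\tau,1).$$
The required bound holds on $[0,2\tau]$ by monotonicity, and on $[2\tau,T]$ by Theorem 3. $\square$

**Theorem 4.** *Assume (H). The set $\mathcal C$ is nonempty if $\underline\theta<m_0$ and empty if $\underline\theta>m_0$. Whenever it is nonempty, problem (2) has a unique solution for every $\alpha>0$.*

*Proof.* The first assertion follows from Lemma 5 and from the continuity of $\theta_q$ on $\Gamma_T$ at $t=0$.

For the second, we argue as in [1]. By Theorem 2, $\mathcal C$ is closed and convex in $H^1(0,T)$, and $E_h$ is nonnegative, convex and continuous on $H^1_+$. Since $q(0)$ is prescribed, $\|q'\|_{L^2}^2$ is strictly convex and coercive on $H^1_+$. Hence $J_\alpha$ has exactly one minimizer in $\mathcal C$. $\square$

**Remark 1.** Suppose that (3) holds and that $\theta_0\ge\underline\theta$, which is the situation behind [1, Lemma 2]. By Lemma 1, the constant control $q=\underline\theta$ gives $\theta_q\ge\underline\theta$ in the whole road. It therefore meets the state constraint with $E_h(q)=0$. Theorem 4 also covers the winters in which energy has to be spent.

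## 3.2 Well-posedness for $\alpha=0$

From now on we assume
$$\underline\theta<m_0,\qquad v\in C([0,T]),\qquad\min v>0.\tag{18}$$
Constants may now also depend on a positive lower bound for $v$. We write
$$\theta_q^{\min}(t)=\min_{\Sigma_d}\theta_q(\cdot,t),\qquad\theta_q^{\max}(t)=\max_{\Sigma_d}\theta_q(\cdot,t).$$
Let $q=q^a\,dt+q^s$ be the Lebesgue decomposition of $q\in\mathcal M_+$. Its *heating power* is the measure
$$P_h(q)=C_f\,v\Big(\int_{\Sigma_d}(q^a-\theta_q)^+dy\Big)dt+C_f\,e_2\,v\,q^s ,\tag{19}$$
and its energy is $E_h(q)=P_h(q)([0,T])$. For functions, this is the energy of Section 1.3. Finally, we put
$$\mathcal C_{\mathcal M}=\{q\in\mathcal M_+:\ \theta_q\ge\underline\theta\text{ on }\Sigma_b\times[0,T]\},\qquad E_*=\inf_{q\in\mathcal C}E_h(q).$$

**Lemma 6.** *Assume (18).*

1. *$P_h(\lambda q+(1-\lambda)\tilde q)\le\lambda P_h(q)+(1-\lambda)P_h(\tilde q)$ for $0\le\lambda\le1$.*
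2. *If $q_n\overset{*}{\rightharpoonup}q$ and $0\le\varphi\in C([0,T])$, then $\int\varphi\,dP_h(q)\le\liminf\int\varphi\,dP_h(q_n)$.*
3. *$q([0,T])\le C(1+E_h(q))$ for all $q\in\mathcal M_+$.*
4. *For every $q\in\mathcal M_+$ there are $q_n\in H^1_+$ with $q_n\overset{*}{\rightharpoonup}q$ and $E_h(q_n)\to E_h(q)$.*

*Proof.* 1. This follows from (19) and the concavity of $q\mapsto\theta_q$.

2. On $\Sigma_d\times[0,T]$, consider the signed measure $\pi_q=dy\otimes q-\theta_q\,dy\,dt$. Its positive part is $(q^a-\theta_q)^+dy\,dt+dy\otimes q^s$. Hence
$$\int\varphi\,dP_h(q)=\sup\Big\{C_f\int\varphi\, v\,\xi\,d\pi_q:\ \xi\in C(\Sigma_d\times[0,T]),\ 0\le\xi\le1\Big\}.$$
By Theorem 2, each integral on the right is sequentially weak-$*$ continuous in $q$.

3. By (19), $P_h(q)\ge C_fe_2(\min v)(q-\theta_q^{\max}dt)$. Theorem 2 then gives
$$q([0,t])\le CE_h(q)+\int_0^t\theta_q^{\max}\,ds\le C(1+E_h(q))+C\int_0^tq([0,s])\,ds,$$
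and Gronwall's lemma applies.

4. Choose $g_n\in H^1_+$ with $g_n\to q^a$ in $L^1$, and nonnegative $h_n\in C_c^\infty(0,T)$ with $h_n\overset{*}{\rightharpoonup}q^s$. For $q_n=g_n+h_n$,
$$E_h(q_n)\le C_f\int_0^Tv\int_{\Sigma_d}(g_n-\theta_{q_n})^+dy\,dt+C_fe_2\int_0^Tvh_n\,dt .$$
The right side tends to $E_h(q)$. Item 2 gives the opposite inequality. $\square$

The next lemma describes recirculation, in which the fluid is reinjected at one of its outlet temperatures.

**Lemma 7.** *Let $\mu\in\mathcal M_+$ and $t_1\in[0,T]$. For $0\le r\in L^1(t_1,T)$, extended by zero, let $\Psi(r)=\theta^{\min}_{\mu+r}|_{(t_1,T)}$. Then $\Psi$ has a unique fixed point $r_*$. Moreover, $r\le\Psi(r)$ implies $r\le r_*$, and for bounded $r$, $r\ge\Psi(r)$ implies $r\ge r_*$. The same holds with $\theta^{\max}$ in place of $\theta^{\min}$.*

*Proof.* By Theorem 2, $\Psi$ is order preserving and $0\le\Psi(r)(t)\le C+C\int_{t_1}^tr$. For every $M\ge C$, it thus maps the set $\{0\le r\le Me^{Ct}\}$ into itself. On this set, (16) gives
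$$|\Psi(r)-\Psi(\tilde r)|(t)\le C_M\int_{t_1}^t|r-\tilde r| .$$
So the iterates of any bounded $r\ge0$ converge uniformly to the unique bounded fixed point. Any $r\le\Psi(r)$ is bounded, because $\Psi(r)$ is; this applies in particular to fixed points. The iterates increase if $r\le\Psi(r)$ and decrease if $r\ge\Psi(r)$. $\square$

We can now prove the main result.

**Theorem 5.** *Assume (H) and (18).*

1. *The energy $E_h$ attains its minimum on $\mathcal C_{\mathcal M}$, and this minimum equals $E_*$.*

*Assume in addition (S) and $\sigma\varepsilon>0$ a.e. Then:*

2. *All minimizers have the same heating power $P_*$. They coincide on $[0,T_*]$, where $T_*=\max(\{0\}\cup\operatorname{supp}P_*)$.*
3. *Exactly one minimizer $q_*$ satisfies $q_*^a\ge\theta_{q_*}^{\min}$ a.e. on $(0,T)$. Every minimizer $q$ satisfies $q\le q_*$.*

*Proof.* **Existence.** The set $\mathcal C_{\mathcal M}$ is nonempty by Lemma 5. It is convex and sequentially weak-$*$ closed by Theorem 2. By items 3 and 2 of Lemma 6, a minimizing sequence has bounded mass, and any weak-$*$ cluster point $q$ is a minimizer.

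**The minimum equals $E_*$.** Since $\mathcal C\subset\mathcal C_{\mathcal M}$, we have $E_h(q)\le E_*$. For $0<\lambda<1$, the control $q_\lambda=(1-\lambda)q+\lambda\hat q$ satisfies $\theta_{q_\lambda}\ge\underline\theta+\lambda\eta$ on $\Sigma_b\times[0,T]$. By uniform convergence of the states, its approximations from item 4 of Lemma 6 belong to $\mathcal C$ for large $n$. Hence
$$E_*\le E_h(q_\lambda)\le(1-\lambda)E_h(q)+\lambda E_h(\hat q),$$
and we let $\lambda\to0$.

**Two minimizers spend no energy once their surface temperatures have separated.** Let $q_1,q_2$ be minimizers, and put
$$t_0=\max\{t\in[0,T]:\ \theta_{q_1}=\theta_{q_2}\text{ on }\Sigma_b\times[0,t]\}.$$
The control $q=\frac12(q_1+q_2)$ belongs to $\mathcal C_{\mathcal M}$, and $P_h(q)\le\frac12(P_h(q_1)+P_h(q_2))$. The left side has mass at least $E_*$, and the right side has mass $E_*$. Therefore
$$P_h(q)=\tfrac12\big(P_h(q_1)+P_h(q_2)\big).\tag{20}$$

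Let $t_1\in(t_0,T]$. By the strict concavity in Theorem 2, $\theta_q>\underline\theta$ on the compact set $\Sigma_b\times[t_1,T]$. Let $\tilde q$ be the restriction of $q$ to $[0,t_1)$. Since $\theta_{\tilde q}=\theta_q$ on $\Gamma_{t_1}$ and $\theta_{\tilde q}\ge0$, the measure $P_h(\tilde q)$ is the restriction of $P_h(q)$ to $[0,t_1)$.

The state of $(1-\lambda)q+\lambda\tilde q$ equals $\theta_q$ on $\Gamma_{t_1}$, and it is at least $(1-\lambda)\theta_q$ afterwards. For small $\lambda>0$, this control thus belongs to $\mathcal C_{\mathcal M}$. By convexity,
$$E_*\le(1-\lambda)E_h(q)+\lambda E_h(\tilde q)=E_*-\lambda P_h(q)([t_1,T]).$$
So $P_h(q)([t_1,T])=0$. Since $t_1$ is arbitrary, (20) shows that $P_h(q_1)$ and $P_h(q_2)$ vanish on $(t_0,T]$.

**Uniqueness of the power.** By Lemma 4, $q_1=q_2$ on $[0,t_0)$, so $P_h(q_1)=P_h(q_2)$ there. These two measures have the same total mass, hence also the same atom at $t_0$. By (19), $q_1(\{t_0\})=q_2(\{t_0\})$. Thus $P_h(q_1)=P_h(q_2)$, this measure is supported in $[0,t_0]$, and $q_1=q_2$ on $[0,t_0]$. This proves item 2.

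**The greatest minimizer.** Let $\mu$ be the common restriction of the minimizers to $[0,T_*]$. Since $P_*$ vanishes on $(T_*,T]$, every minimizer has the form $q=\mu+r$, with $r\in L^1(T_*,T)$ and $0\le r\le\theta_q^{\min}$.

Let $r_*$ be given by Lemma 7 with $t_1=T_*$, and put $q_*=\mu+r_*$. Then $q\le q_*$ for every minimizer $q$. By monotonicity $q_*\in\mathcal C_{\mathcal M}$, and by construction $P_h(q_*)=P_*$. So $q_*$ is the greatest minimizer.

Next let $\tilde q=q_*+(\theta_{q_*}^{\min}-q_*^a)^+dt$. It belongs to $\mathcal C_{\mathcal M}$, and on $\Sigma_d$
$$(\tilde q^a-\theta_{\tilde q})^+\le(\tilde q^a-\theta_{q_*})^+=(q_*^a-\theta_{q_*})^+ .$$
Thus $\tilde q$ is a minimizer, and $\tilde q\le q_*$. This means that $q_*^a\ge\theta_{q_*}^{\min}$ a.e. Conversely, if a minimizer $q=\mu+r$ satisfies $q^a\ge\theta_q^{\min}$, then $r$ is a fixed point of $\Psi$, so $q=q_*$. $\square$

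**Remark 2.** Uniqueness after $T_*$ needs a normalization such as the one in item 3. For instance, if $\underline\theta=0$, the zero control is optimal. It differs from $q_*$, because $\theta_{q_*}^{\min}>0$ on $(0,T]$ by monotonicity and Lemma 3.

## 3.3 Vanishing regularization and penalization

Following [1], we consider for $\alpha,\epsilon>0$ the penalized cost
$$J_{\alpha,\epsilon}(q)=J_\alpha(q)+\frac1{2\epsilon}\|(\underline\theta-\theta_q)^+\|^2_{L^2(\Sigma_b\times(0,T))}.$$
The added term is convex and continuous by Theorem 2. So $J_{\alpha,\epsilon}$ has a unique minimizer $q_{\alpha,\epsilon}$ in $H^1_+$. We also put $J_{\alpha,0}=J_\alpha$, and we denote by $q_{\alpha,0}$ the solution of (2).

**Theorem 6.** *Assume (H) and (18). Let $\alpha_n>0$ and $\epsilon_n\ge0$ tend to $0$, and put $q_n=q_{\alpha_n,\epsilon_n}$. Then $E_h(q_n)\to E_*$, the sequence $(q_n)$ is bounded in $L^1(0,T)$, and its weak-$*$ cluster points minimize $E_h$ on $\mathcal C_{\mathcal M}$.*

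*If moreover (S) holds and $\sigma\varepsilon>0$ a.e., then $P_h(q_n)\overset{*}{\rightharpoonup}P_*$ and $\theta_{q_n}\to\theta_{q_*}$ uniformly on $\Gamma_{T_*}$.*

*Proof.* For every $\tilde q\in\mathcal C$, we have $J_{\alpha_n,\epsilon_n}(q_n)\le J_{\alpha_n}(\tilde q)\to\frac12E_h(\tilde q)^2$. Hence
$$\limsup J_{\alpha_n,\epsilon_n}(q_n)\le\tfrac12E_*^2 .$$
It follows that $\limsup E_h(q_n)\le E_*$, and that $(\underline\theta-\theta_{q_n})^+\to0$ in $L^2(\Sigma_b\times(0,T))$. By Lemma 6, $(q_n)$ is bounded in $L^1$. If a subsequence converges weak-$*$ to $q$, then $q\in\mathcal C_{\mathcal M}$, and along this subsequence
$$E_*\le E_h(q)\le\liminf E_h(q_n).$$
This proves the first part.

Along the same subsequence, apply item 2 of Lemma 6 to $\varphi$ and to $1-\varphi$, where $0\le\varphi\le1$. Since the total masses converge, we get $P_h(q_n)\overset{*}{\rightharpoonup}P_h(q)$. Under the additional assumptions, Theorem 5 gives $P_h(q)=P_*$ and $\theta_q=\theta_{q_*}$ on $\Gamma_{T_*}$. These limits do not depend on the subsequence. $\square$

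# 4 Concentration of the optimal controls

We now show that $\mathcal M_+$ cannot be replaced by $L^1(0,T)$ in Theorem 5. For $\Lambda>0$, define the compact set
$$Z_\Lambda(v)=\{t\in[0,T]:\ v(t)\le v(s)+\Lambda|t-s|^\gamma\ \text{ for all }s\in[0,T]\}.$$

**Proposition 7.** *Assume (H) and (18). There is $\Lambda$, depending on $v$ only through positive lower and upper bounds, such that for every minimizer $q$ of $E_h$ on $\mathcal C_{\mathcal M}$, the measure*
$$\mu=(q^a-\theta_q^{\max})^+dt+q^s$$
*is supported in $Z_\Lambda(v)$.*

*Proof.* By Lemmas 5 and 6, the energy $E_h(\hat q)$ and the mass of $q$ are bounded by constants with the stated dependence on $v$. Let $t\in\operatorname{supp}\mu$, $s\in[0,T]$ and $h>0$. Put $I=(t-h,t+h)\cap[0,T]$ and $m=\mu(I)>0$. We move this mass to the time $s$:
$$\tilde q=q-\mu|_I+m\,\delta_s\in\mathcal M_+ .$$
By (10) and (16),
$$d:=\|\theta_{\tilde q}-\theta_q\|_{C(\Gamma_T)}\le Cm(|t-s|+h)^\gamma .$$
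On $\Sigma_d$ we have $(\tilde q^a-\theta_q)^+=(q^a-\theta_q)^+-1_I(q^a-\theta_q^{\max})^+$. Therefore
$$E_h(\tilde q)\le E_*+C_fe_2\Big(mv(s)-\int_Iv\,d\mu\Big)+Cd .$$

We restore the constraint by the usual convex combination with a strictly admissible control. For $\lambda=d/(d+\eta)$, concavity gives $(1-\lambda)\tilde q+\lambda\hat q\in\mathcal C_{\mathcal M}$. Hence
$$E_*\le E_h(\tilde q)+\eta^{-1}d\,E_h(\hat q).$$
Combining these three estimates,
$$\frac1m\int_Iv\,d\mu\le v(s)+\Lambda(|t-s|+h)^\gamma .$$
We conclude by letting $h\to0$. $\square$

Let $q^\sharp$ be the recirculation control defined by $q^\sharp=\theta^{\max}_{q^\sharp}$ on $(0,T)$. It is given by Lemma 7 with $\mu=0$ and $t_1=0$. Let $\mathcal V$ be the set of positive continuous functions on $[0,T]$, with the uniform topology.

**Theorem 8.** *Fix all data except $v$, satisfying (H) and $\underline\theta<m_0$.*

1. *For $v$ in a dense $G_\delta$ subset of $\mathcal V$, every minimizer $q$ of $E_h$ on $\mathcal C_{\mathcal M}$ satisfies $q^a\le\theta_q^{\max}$ a.e.*
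2. *For $v$ in a dense subset of $\mathcal V$, the same holds and $q^s$ is a finite sum of Dirac masses.*

*In both cases, if $q^\sharp\notin\mathcal C_{\mathcal M}$, then $q^s\ne0$ for every minimizer, so that no admissible integrable control has energy $E_*$.*

*Proof.* **Item 2.** Let $v_0\in\mathcal V$ be Lipschitz continuous, with constant $\ell$; such functions are dense in $\mathcal V$. Let $d_n(t)$ be the distance from $t$ to $G_n=\{jT/n:0\le j\le n\}$, and put $v_n=v_0+d_n^{\gamma/2}$. Then $v_n\to v_0$ uniformly.

Fix $\Lambda>0$. If $n$ is large, then for every $t\notin G_n$ and a nearest point $s\in G_n$,
$$v_n(t)-v_n(s)\ge d_n(t)^{\gamma/2}-\ell\,d_n(t)>\Lambda\,d_n(t)^\gamma .$$
Thus $Z_\Lambda(v_n)\subset G_n$. A single $\Lambda$ serves in Proposition 7 for all the $v_n$, which proves item 2.

**Item 1.** For an integer $j\ge1$, let $O_j=\{v\in\mathcal V:|Z_j(v)|<1/j\}$, where $|\cdot|$ is the Lebesgue measure. This set is dense by the construction above.

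It is also open. Indeed, if $v_n\to v$ uniformly, every point lying in infinitely many $Z_j(v_n)$ lies in $Z_j(v)$, so $\limsup|Z_j(v_n)|\le|Z_j(v)|$. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$ set. For $v$ in this set, every $Z_\Lambda(v)$ has measure zero, and Proposition 7 gives item 1.

**Last assertion.** If $q^s=0$, then $q\le\theta_q^{\max}$, so $q\le q^\sharp$ by Lemma 7. Monotonicity then gives $q^\sharp\in\mathcal C_{\mathcal M}$. $\square$

**Remark 3.** The case $q^\sharp\notin\mathcal C_{\mathcal M}$ occurs for an open set of velocities, already for simple data. Fix $v\in\mathcal V$ and take $\theta_0\equiv q_0$. Suppose that $f_1\le b(\cdot,q_0)$, with strict inequality on a set of positive measure. Lemma 1 gives $\theta_{q_0}\le q_0$, so $q^\sharp\le q_0$ by Lemma 7.

The minimum of $\theta_{q_0}$ on $\Sigma_b\times[0,T]$ is less than $q_0$. Otherwise the nonzero function $q_0-\theta_{q_0}=\mathcal G(b(q_0)-f_1)$ would vanish there, contrary to Lemma 3. Choose $\underline\theta$ strictly between this minimum and $q_0=m_0$. Then the constant control $q_0$ violates the constraint, and so does $q^\sharp$.

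By the energy estimate, $\theta_{q_0}\in L^2(0,T;H^1(\Omega))$ depends continuously on $v$. The violation therefore persists for all nearby velocities. By Theorem 8, for a dense set of these velocities, every optimal control is a bounded function plus a nonzero finite sum of Dirac masses.

# 5 Conclusion

Under (H), the regularized de-icing problem is well posed as soon as the surface starts strictly above the threshold. For a continuous positive velocity, the minimal energy is attained by a measure, and it is the limit of the energies of the regularized and penalized optimal controls. Under (S), a nonvanishing radiation term makes the optimal heating power unique, a role played by the $H^1$ term when $\alpha>0$.

Three questions are not settled here. In the equality case $\underline\theta=m_0$, we do not characterize the data for which $\mathcal C$ is nonempty. We do not know whether uniqueness holds without (S); this condition is used only in Lemma 4. Finally, Theorem 8 says nothing about a constant velocity. For that case, the computations of [1, Table 1] with $\alpha=0$ show the peak inlet temperature rising from $35.9$ to $79.9\,^\circ$C as the penalty is tightened, while the energy grows by about $11\%$. This suggests that concentration occurs there too, but we have no proof.

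# References

[1] Bernardin, F., Lemoine, J., Münch, A.: A non linear optimal control problem related to a road de-icing device: Analysis and numerical experiments. Preprint hal-04686212, version 1 (2024)

[2] Bernardin, F., Münch, A.: Modeling and optimizing a road de-icing device by a nonlinear heating. ESAIM Math. Model. Numer. Anal. **53**(3), 775–803 (2019)

[3] Sachs, E.: A parabolic control problem with a boundary condition of the Stefan-Boltzmann type. Z. Angew. Math. Mech. **58**(10), 443–449 (1978)

[4] Schmidt, E.J.P.G.: Boundary control for the heat equation with nonlinear boundary condition. J. Differential Equations **78**(1), 89–121 (1989)

[5] Lohéac, J., Trélat, E., Zuazua, E.: Minimal controllability time for the heat equation under unilateral state or control constraints. Math. Models Methods Appl. Sci. **27**(9), 1587–1644 (2017)

[6] Pighin, D., Zuazua, E.: Controllability under positivity constraints of semilinear heat equations. Math. Control Relat. Fields **8**, 935–964 (2018)

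[7] Casas, E., Clason, C., Kunisch, K.: Parabolic control problems in measure spaces with sparse solutions. SIAM J. Control Optim. **51**(1), 28–63 (2013)

[8] Gong, W., Liang, D.: Analysis and approximation to parabolic optimal control problems with measure-valued controls in time. arXiv:2404.02546 (2024)

[9] Goffman, C., Serrin, J.: Sublinear functions of measures and variational integrals. Duke Math. J. **31**, 159–178 (1964)

[10] Gröger, K.: A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. Math. Ann. **283**, 679–687 (1989)

[11] Arendt, W., ter Elst, A.F.M., Glück, J.: Strict positivity for the principal eigenfunction of elliptic operators with various boundary conditions. Adv. Nonlinear Stud. **20**(3), 633–650 (2020); arXiv:1909.12194

[12] Ouhabaz, E.M.: Analysis of Heat Equations on Domains. Princeton University Press (2005)

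[13] Henry, D.: Geometric Theory of Semilinear Parabolic Equations. Lecture Notes in Mathematics, vol. 840. Springer (1981)

[14] Titchmarsh, E.C.: The zeros of certain integral functions. Proc. London Math. Soc. (2) **25**, 283–302 (1926)

[15] Saut, J.-C., Scheurer, B.: Unique continuation for some evolution equations. J. Differential Equations **66**(1), 118–139 (1987)
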